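# Beyond the Product Bias: The Minimax Rate of Doubly Robust Infinite Horizon Off-Policy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators for *infinite horizon* off-policy evaluation combine a learned density ratio with a learned value function. Tang et al. (2019) showed that the resulting bias is a product of the two errors. With $L_2$ errors $\alpha,\beta$ and $n$ trajectories, their estimator therefore has accuracy $n^{-1/2}+\alpha\beta$. We determine the best accuracy obtainable from the same inputs, up to constants, for all $n$, $\alpha$ and $\beta$. It can be polynomially smaller than the product. It is attained by an estimator that multiplies action ratios backward in time and stops at a lag chosen by the learned density ratio. No fixed lag attains it in general. The matching lower bound shows that root-$n$ accuracy still requires $\alpha\beta=O(n^{-1/2})$. The rate has a phase transition at $\gamma^3B=1$, where $\gamma$ is the discount factor and $B$ bounds the second moment of the action ratio.

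## 1 Introduction

Off-policy evaluation asks for the reward of a *target policy* when all available trajectories come from a different *behavior policy*. It is needed whenever deploying an untested policy is costly or unsafe.

Two kinds of importance weights can correct the mismatch. Products of action ratios are unbiased, but their variance can grow exponentially with the number of factors. Ratios of state visitation distributions avoid this growth (Liu et al., 2018), but they must be learned, which introduces bias. Tang et al. (2019) reduced that bias with a learned value function. Their main theorem identifies the remaining bias as the inner product of the density ratio error and the Bellman residual. A product of two errors remains the standard guarantee for estimators built from such inputs (Kallus and Uehara, 2022; Mehrabi and Wager, 2024; van der Laan and Kallus, 2026).

In this paper we determine how far the product can be improved. We keep the setting of Tang et al.: whole trajectories, a known behavior policy, and two fixed learned functions. We assume no smoothness, function class or third learned function. We construct a *stopped doubly robust* estimator and prove that it is minimax optimal up to constants, with no logarithmic gap. This also gives an optimal way to combine trajectory-wise and stationary double robustness, a combination that Tang et al. left to future work.

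Technically, we extend their bias identity to weights that are stopped backward in time. The best stopping rule looks further back where the learned density ratio is small. Additional action ratios cost little variance there, while errors in the density ratio do the most harm. Our lower bound places its perturbations in the same states.

## 2 Background

**Infinite Horizon Off-Policy Estimation.** Consider a Markov decision process (MDP) with countable state space $\mathcal S$, finitely many actions, rewards in $[0,1]$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. We observe $n$ independent trajectories $(s_t,a_t,r_t)_{t\ge0}$ of a known policy $\pi_0$. The goal is to estimate
$$R^\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t .$$
Write $\rho_t=\pi(a_t|s_t)/\pi_0(a_t|s_t)$ and $\rho_{i:t}=\rho_i\cdots\rho_{t-1}$, with $\rho_{t:t}=1$.

**Value Function and Density Ratio.** Let $P$ be the transition operator of $\pi$ and $r^\pi$ its mean reward, so that $V^\pi=r^\pi+\gamma PV^\pi$. Let $d_\pi$ and $d_0$ be the normalized discounted state visitation distributions of $\pi$ and $\pi_0$. Put $w=d_\pi/d_0$, with $0/0=0$. With $\langle\mu,f\rangle=\sum_s\mu(s)f(s)$, every bounded $f$ satisfies
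$$\langle d_\pi,f\rangle=(1-\gamma)\langle\mu_0,f\rangle+\gamma\langle d_\pi,Pf\rangle. \tag{1}$$
We are given fixed approximations $\hat w$ and $\hat V$, for example trained on separate data. As in Tang et al., their errors are
$$\varepsilon_w=w-\hat w,\qquad \varepsilon_V=\hat V-r^\pi-\gamma P\hat V .$$

**Minimax Risk.** Fix $\gamma$, $C>1$ and $L\ge B>\gamma^{-2}$. Let $\|\cdot\|$ be the $L_2(d_0)$ norm. For $\alpha,\beta\in(0,1]$, the class $\Theta(\alpha,\beta)$ contains all instances $(\text{MDP},\pi,\pi_0,\hat w,\hat V)$ such that:

1. $\pi\le L\pi_0$ and $\mathbb E[\rho_t^2\mid s_t]\le B$;
2. $0\le w,\hat w\le C$ and $0\le\hat V\le1/(1-\gamma)$;
3. $\|\varepsilon_w\|\le\alpha$ and $\|\varepsilon_V\|\le\beta$.

The minimax risk is
$$\mathcal M_n(\alpha,\beta)=\inf_{\hat R}\ \sup_{\Theta(\alpha,\beta)}\big(\mathbb E(\hat R-R^\pi)^2\big)^{1/2},$$
where $\hat R$ may use the data, both policies, $\hat w$, $\hat V$ and the parameters of the class. Constants in $\lesssim$ and $\asymp$ depend only on $\gamma,B,L,C$. We abbreviate
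$$D=\gamma^2B>1,\qquad \kappa=\frac{\log(1/\gamma)}{\log B}\in(0,\tfrac12).$$
If instead $\gamma^2B<1$, per-step importance sampling has bounded variance and attains $n^{-1/2}$ without any learned function.

## 3 Stopped Doubly Robust Estimator

Choose a maximal lag $K\ge0$ and sets $A_0,\dots,A_K\subseteq\mathcal S$. From time $t$, scan the trajectory backward and stop at the lag
$$J_t=\min\{j\le\min(t,K):s_{t-j}\in A_j\},$$
with $\min\emptyset=\infty$. Define the weight
$$W_t=\begin{cases}\hat w(s_{t-J_t})\,\rho_{t-J_t:t},&J_t<\infty,\\ \rho_{0:t},&J_t=\infty\text{ and }t<K,\\ 0,&\text{otherwise.}\end{cases}$$
Our estimator $\hat R_{\rm SDR}$ is the average over the $n$ trajectories of
$$Y=(1-\gamma)\Big[\hat V(s_0)+\sum_{t\ge0}\gamma^tW_t\Delta_t\Big],\qquad \Delta_t=\rho_t\big(r_t+\gamma\hat V(s_{t+1})\big)-\hat V(s_t). \tag{2}$$

**Doubly Robust Bias Reduction.** Define operators
$$H_0f=f,\qquad H_{j+1}f=\gamma P(\mathbf 1_{A_j^c}H_jf).$$

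**Theorem 1 (Stopped Double Robustness).** *For any $K$ and any sets $A_j$,*
$$\mathbb E\hat R_{\rm SDR}-R^\pi=\sum_{j=0}^K\mathbb E_{d_0}\big[\varepsilon_w\mathbf 1_{A_j}H_j\varepsilon_V\big]+\mathbb E_{d_\pi}\big[\mathbf 1_{A_K^c}H_K\varepsilon_V\big]. \tag{3}$$

For $K=0$ and $A_0=\mathcal S$, (2) is the estimator of Tang et al. with constant normalization, and (3) is their bias formula $\mathbb E_{d_0}[\varepsilon_w\varepsilon_V]$. More generally, if $A_K=\mathcal S$, the bias vanishes when either input is exact. The last term of (3) is the cost of assigning weight zero when the scan does not stop.

Although $H_j$ contracts the supremum norm by $\gamma^j$, it need not contract $L_2(d_0)$. A longer fixed lag can therefore increase the bias. We instead use the sets
$$A_j=\{s:D^j\hat w(s)\ge\Lambda\}=\{\hat w\ge\lambda_j\},\qquad\lambda_j=\Lambda D^{-j}, \tag{4}$$
where $\Lambda$ is a variance budget.

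**Variance Analysis.** The next result shows that this rule respects the budget and bounds the bias that remains.

**Theorem 2 (Variance and Bias).** *Use the sets (4) with $\Lambda>0$. On $\Theta(\alpha,\beta)$,*
$$\operatorname{Var}(\hat R_{\rm SDR})\lesssim(1+\Lambda+\alpha D^K)/n .$$
*For any integer $\ell\ge0$, let $\xi=\max\{\gamma^j/\lambda_j:j<\ell,\ j\le K,\ \lambda_j\le C\}$, with $\max\emptyset=0$. Then*
$$|\mathbb E\hat R_{\rm SDR}-R^\pi|\lesssim\alpha\beta\sqrt\xi+\alpha^2\xi+\alpha\gamma^\ell+\min\Big\{\gamma^K(\lambda_K+\alpha),\ \beta\sqrt{\gamma^K(\lambda_K+\alpha)}\Big\}.$$

**Proposed Algorithm for Off-Policy Evaluation.** For $j\ge0$, set
$$b_j=\alpha\gamma^j,\qquad v_j=\sqrt{\frac{(\gamma^2B)^j}{n}},\qquad u_j=\frac{\alpha^2(\gamma^3B)^j}{n},\qquad m_j=\max\{(\beta^2u_j)^{1/4},\,u_j^{1/3}\}.$$
Here $v_j$ is the noise from $j$ action ratios, and $b_j$ bounds the order of the bias left after them. At states with $\hat w\approx\lambda$, continuing the scan costs noise $v_j\sqrt\lambda$, while stopping costs bias $\alpha\beta\sqrt{\gamma^j/\lambda}+\alpha^2\gamma^j/\lambda$. These two costs balance at order $m_j$. Define
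$$\Phi=\max_{j\ge0:\ (\gamma B)^j\le n\beta^2}\ \min\{b_j,v_j,m_j\}, \tag{5}$$
again with $\max\emptyset=0$.

> **Algorithm 1: Stopped Doubly Robust Estimator**
>
> **Input:** trajectories, $\pi,\pi_0,\hat w,\hat V$, and error bounds $\alpha,\beta$.
>
> 1. If $\alpha\beta\le\max\{\Phi,n^{-1/2}\}$, set $\Lambda=0$ and $K=0$.
> 2. Otherwise set $\Lambda=2Cn\Phi^2$ and $K=\min\{K_0,K_1\}$, where $K_0=\max\{j:(\gamma B)^j\le n\beta^2\}$ and $K_1=\min\{j\ge0:\lambda_j\le\alpha\}$.
>
> **Output:** the average of (2) with the sets (4).

Since $K=O(\log n)$, each weight takes $O(\log n)$ operations. Truncating the sum in (2) at time $T$ changes it by $O(L^K\gamma^T)$. Trajectories whose length is a large enough multiple of $\log(2n)$ therefore suffice.

## 4 Double Robustness and Minimax Optimality

Our main result states that Algorithm 1 cannot be improved by more than a constant factor.

**Theorem 3 (Minimax Rate).** *For all $n\ge1$ and $\alpha,\beta\in(0,1]$,*
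$$\mathcal M_n(\alpha,\beta)\asymp n^{-1/2}+\min\{\alpha\beta,\ \Phi\},$$
*and Algorithm 1 attains this rate. The lower bound holds for finite MDPs with two actions.*

*If the condition $\|\varepsilon_V\|\le\beta$ is replaced by $\|\hat V-V^\pi\|\le\beta$, the upper bound is unchanged, and the lower bound holds up to a factor $\log^2(2n)$.*

To make the rate explicit, put
$$E_1=\alpha^{1-2\kappa}n^{-\kappa},\qquad E_2=\beta^{\frac{1-2\kappa}{1-\kappa}}n^{-\frac{\kappa}{2-2\kappa}},$$
$$E_3=(\alpha\beta)^{\frac{1-2\kappa}{1-\kappa}}n^{-\frac{\kappa}{2-2\kappa}},\qquad E_4=\alpha^{\frac{1-\kappa}{1+\kappa}}\beta^{\frac{2\kappa}{1+\kappa}}n^{-\frac{\kappa}{1+\kappa}}.$$

**Corollary 4.**

*(i) Always $\mathcal M_n\lesssim n^{-1/2}+\min\{\alpha\beta,E_1,E_2\}$.*

*(ii) Along any sequence $(\alpha_n,\beta_n)$, we have $\mathcal M_n=O(n^{-1/2})$ if and only if $\alpha_n\beta_n=O(n^{-1/2})$.*

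*(iii) If $\alpha\le\beta$ and $\alpha\beta\ge n^{-1/2}$, then*
$$\mathcal M_n\asymp\begin{cases}\min\{E_1,E_3\},&\gamma^3B\le1,\\ \min\{\alpha\beta,E_1,E_4\},&\gamma^3B>1.\end{cases}$$

For equal errors $\alpha=\beta$, it follows that the rate $n^{-1/2}+\alpha\beta$ is optimal exactly when
$$\alpha\lesssim n^{-\min\{1/4,\ \kappa/(1+\kappa)\}}.$$
Thus, with equal errors and $\gamma^3B\le1$, the product can be improved as soon as it dominates the sampling error. With $\gamma^3B>1$, there is a polynomial range in which it dominates and no estimator can reduce it.

**Comparison with Fixed Lags.** Taking $K=k$, $A_k=\mathcal S$ and all earlier sets empty gives the *lag-$k$ estimator*. It is the state-based form of DR-SOPE (Yuan et al., 2021).

**Proposition 5.** *For every $k\ge0$, the worst-case root mean squared error of the lag-$k$ estimator on $\Theta(\alpha,\beta)$ is at least a constant times*
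$$v_k+\alpha\min\{\beta,\gamma^k\}\ \ge\ \min\{\alpha\beta,E_1\}.$$

In particular, the estimator of Tang et al. has worst-case error of order exactly $n^{-1/2}+\alpha\beta$. The following examples show that even the best fixed lag can lose a power of $n$.

| $\kappa$ | $\alpha=\beta$ | Tang et al. | Any fixed lag, at best | Algorithm 1 (minimax) |
|---|---|---|---|---|
| $2/5$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-11/25}$ | $n^{-7/15}$ |
| $1/4$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-11/30}$ |
| $1/4$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |

**Knowledge of the Error Bounds.** Algorithm 1 uses $\alpha$ and $\beta$, whereas the estimator of Tang et al. does not. Some such knowledge is necessary to attain the minimax rate on every class.

**Proposition 6.** *Let $\Theta_1=\Theta(n^{-\kappa/4},1)$ and $\Theta_2=\Theta(1,n^{-\kappa/2-1/4})$. The minimax risk of each class is polynomially smaller than $n^{-\kappa}$. For large $n$, however, every estimator has worst-case root mean squared error $\gtrsim n^{-\kappa}$ on $\Theta_1\cup\Theta_2$.*

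## 5 Related Work

**Off-Policy Value Evaluation.** Trajectory-wise doubly robust estimators are due to Jiang and Li (2016) and Thomas and Brunskill (2016). For stationary weights, Kallus and Uehara (2022) prove efficiency under a product-rate condition. Mehrabi and Wager (2024) treat unbounded density ratios, and van der Laan and Kallus (2026) learn the ratio without Bellman completeness. All three retain a product remainder. They use state-action value functions and one-step transitions, while our improvement uses longer trajectory segments and the known behavior policy. Shi et al. (2021) obtain higher-order remainders by accurately learning a third function, a conditional density ratio.

The closest method is SOPE (Yuan et al., 2021), which interpolates between the two kinds of weights through a fixed lag and studies the trade-off empirically. Weights of the form $\hat w(s_{t-j})\rho_{t-j:t}$ also appear in Hallak and Mannor (2017). Switching according to the size of a weight is used by Wang et al. (2017). Truncating the importance-weighted horizon is used by Thomas and Brunskill (2016) and Su et al. (2020). Our estimator builds on these ideas. Its new elements are the backward stopping rule (4) and its optimal error bound.

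**Lower Bounds.** Our minimax formulation follows the structure-agnostic framework of Balakrishnan et al. (2023). In that framework, Jin and Syrgkanis (2024) show that the product rate is optimal for average treatment effects. Gu et al. (2026) improve on product rates in a non-sequential problem by using the learners' function classes.

Hu and Wager (2023) obtain polynomial minimax rates for partially observed MDPs without learned inputs. The rate $n^{-\kappa}$ at $\alpha=\beta=1$ is a discounted analogue of theirs, and our hard instances share the idea of a hidden variable that is revealed only by a long run of target actions. Hiding latent states among many observed copies follows Foster et al. (2022) and Jia et al. (2024). The additional task here is to meet both error bounds at once while keeping the density ratio bounded.

## 6 Conclusion

We have determined the minimax rate of discounted off-policy evaluation from trajectories, a learned density ratio and a learned value function. A backward stopping rule attains this rate and improves on the product bias whenever any estimator can. We have not optimized how the constants depend on $\gamma,B,L,C$, and we have not evaluated the method empirically. Unknown behavior policies, the boundary $\gamma^2B=1$ and the average reward case remain open.

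# Appendix

## A Proof of the Upper Bound

### A.1 Proof of Theorem 1

Apply (1) to $\mathbf 1_{A_j^c}H_jf$ for $j=0,\dots,K-1$ and telescope. This gives
$$\langle d_\pi,f\rangle=\sum_{j\le K}\langle d_\pi,\mathbf 1_{A_j}H_jf\rangle+(1-\gamma)\sum_{j<K}\langle\mu_0,\mathbf 1_{A_j^c}H_jf\rangle+\langle d_\pi,\mathbf 1_{A_K^c}H_Kf\rangle. \tag{6}$$
By induction,
$$H_jf(s)=\gamma^j\,\mathbb E_\pi\Big[f(s_j)\prod_{i<j}\mathbf 1\{s_{j-i}\notin A_i\}\ \Big|\ s_0=s\Big]. \tag{7}$$

The weight $W_t$ is bounded and is determined by the history up to $s_t$. Given that history, $\Delta_t$ has mean $-\varepsilon_V(s_t)$. Split the sum in (2) according to the value of $J_t$. On $\{J_t=j\}$, the factor $\rho_{t-j:t}$ changes the law of the last $j$ transitions to that under $\pi$. Summing over the time $t-j$ and using (7), we obtain
$$\mathbb EY=(1-\gamma)\langle\mu_0,\hat V\rangle-\sum_{j\le K}\langle d_0\hat w,\mathbf 1_{A_j}H_j\varepsilon_V\rangle-(1-\gamma)\sum_{j<K}\langle\mu_0,\mathbf 1_{A_j^c}H_j\varepsilon_V\rangle .$$
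The last sum comes from the times $t=j<K$ with $J_t=\infty$.

Applying (1) to $\hat V$ gives $R^\pi=(1-\gamma)\langle\mu_0,\hat V\rangle-\langle d_\pi,\varepsilon_V\rangle$. Subtract, and use (6) with $f=\varepsilon_V$. ∎

### A.2 Proof of Theorem 2

Since $\mathbb E_{d_0}|\varepsilon_w|\le\alpha$, we have
$$d_\pi(A_j^c)\le\alpha+\mathbb E_{d_0}[\hat w\mathbf 1\{\hat w<\lambda_j\}]\le\alpha+\lambda_j. \tag{8}$$

**Variance.** For $i\ge0$ and $j\le K$, define
$$U_{i,j}=\hat w(s_i)\rho_{i:i+j}\mathbf 1\{J_{i+j}=j\},\qquad U_{*,j}=\rho_{0:j}\mathbf 1\{J_j=\infty,\ j<K\}.$$
Put $X_i=\sum_j\gamma^jU_{i,j}$, including the case $i=*$. Then $\sum_t\gamma^tW_t=X_*+\sum_{i\ge0}\gamma^iX_i$. As $|\Delta_t|\lesssim1$, Cauchy–Schwarz gives
$$\mathbb EY^2\lesssim1+\mathbb EX_*^2+\sum_{i\ge0}\gamma^i\,\mathbb EX_i^2 .$$

For $j\le j'$, drop the indicator in $U_{i,j'}$ and integrate out its last $j'-j$ action ratios. This shows that $\mathbb E[U_{i,j}U_{i,j'}]\le\mathbb EU_{i,j}^2$. Hence $\mathbb EX_i^2\lesssim\sum_j\gamma^{2j}\mathbb EU_{i,j}^2$, also for $i=*$.

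We have $U_{i,0}\le C$. For $j\ge1$, the event $J_{i+j}=j$ implies $s_{i+1}\notin A_{j-1}$. Therefore
$$\mathbb EU_{i,j}^2\le CLB^{j-1}\,\mathbb E\big[\hat w(s_i)\rho_i\mathbf 1\{s_{i+1}\notin A_{j-1}\}\big].$$
Averaged over $i$ with weights $(1-\gamma)\gamma^i$, the last expectation becomes $\langle d_0\hat w,P\mathbf 1_{A_{j-1}^c}\rangle$. By (1), this is at most $\alpha+d_\pi(A_{j-1}^c)/\gamma$. Similarly, $\mathbb EU_{*,j}^2\le B^j\mu_0(A_j^c)\le B^jd_\pi(A_j^c)/(1-\gamma)$.

Combining these bounds with (8),
$$\mathbb EY^2\lesssim1+\sum_{j<K}D^j\big(\alpha+d_\pi(A_j^c)\big)\lesssim1+\alpha D^K+\mathbb E_{d_0}\sum_jD^j\hat w\,\mathbf 1\{D^j\hat w<\Lambda\}.$$
At each state, the last sum is geometric and is at most $\Lambda D/(D-1)$. This proves the variance bound.

**Bias.** From (7),
$$|H_j\varepsilon_V|\lesssim\gamma^j,\qquad(H_j\varepsilon_V)^2\le\gamma^jH_j(\varepsilon_V^2). \tag{9}$$
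All terms of (6) are nonnegative when $f=\varepsilon_V^2$. Thus
$$\sum_{j\le K}\langle d_\pi,\mathbf 1_{A_j}H_j(\varepsilon_V^2)\rangle+\langle d_\pi,\mathbf 1_{A_K^c}H_K(\varepsilon_V^2)\rangle\le C\beta^2. \tag{10}$$

By (8) and (9), the last term of (3) is $O(\gamma^K(\lambda_K+\alpha))$. By Cauchy–Schwarz and (8)–(10), it is also $O(\beta\sqrt{\gamma^K(\lambda_K+\alpha)})$.

In the sum in (3), the terms with $j\ge\ell$ total $O(\alpha\gamma^\ell)$, and the terms with $\lambda_j>C$ vanish. Let $I$ be the set of remaining indices, and put
$$\Gamma=\sum_{j\in I}\gamma^j\mathbf 1_{A_j},\qquad F=\sum_{j\in I}\mathbf 1_{A_j}|H_j\varepsilon_V| .$$
If $j$ is the first index in $I$ with $s\in A_j$, then $\Gamma(s)\lesssim\gamma^j\le\xi\lambda_j\le\xi\hat w(s)$. Hence $\Gamma\lesssim\xi\hat w$ everywhere. We bound $\mathbb E_{d_0}[|\varepsilon_w|F]$ separately on two sets.

On $\{w<\hat w/2\}$, we have $\hat w\le2|\varepsilon_w|$, so $F\lesssim\Gamma\lesssim\xi|\varepsilon_w|$. This set contributes $O(\alpha^2\xi)$.

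On its complement, (9) and Cauchy–Schwarz give
$$F^2\le\Gamma\sum_{j\in I}\mathbf 1_{A_j}H_j(\varepsilon_V^2)\lesssim\xi w\sum_{j\in I}\mathbf 1_{A_j}H_j(\varepsilon_V^2).$$
By (10), the right side has $d_0$-mean $O(\xi\beta^2)$. This set therefore contributes $O(\alpha\beta\sqrt\xi)$. ∎

### A.3 Upper Bound in Theorem 3

In step 1 of Algorithm 1, $Y$ is bounded and the bias is at most $\alpha\beta$. This gives the claimed rate because $\alpha\beta\le\max\{\Phi,n^{-1/2}\}$.

In step 2, we have $n\beta^2>1$, $0<\Phi<\alpha\beta$ and $\lambda_j=2C\Phi^2/v_j^2$. Thus $\lambda_j\le C$ forces $v_j>\Phi$. By (5),
$$j\le K_0,\quad\lambda_j\le C,\quad b_j>\Phi\quad\Longrightarrow\quad m_j\le\Phi. \tag{11}$$

If $K\ge1$, then $\lambda_{K-1}>\alpha$, so $\alpha D^K<D\Lambda$. If $K=0$, then $\alpha D^K\le1$. By Theorem 2, the variance is $O(n^{-1}+\Phi^2)$.

For the bias, let $\ell$ be the first index with $b_\ell\le\Phi$. Every $j$ in the definition of $\xi$ satisfies the premises of (11). Since $u_j=\alpha^2\gamma^jv_j^2$, it also satisfies $\gamma^j/\lambda_j\le u_j/(\alpha\Phi)^2$. The inequalities $\beta^2u_j\le\Phi^4$ and $u_j\le\Phi^3$ now give
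$$\alpha\beta\sqrt\xi\le\Phi,\qquad\alpha^2\xi\le\Phi .$$

It remains to bound the final minimum in Theorem 2.

- Suppose $\lambda_K\le\alpha$. The minimum is at most $2b_K$, and $\alpha v_K^2\ge\Phi^2$. If $b_K>\Phi$, then (11) would give $b_K=u_K/(\alpha v_K^2)\le\Phi$, a contradiction. So the minimum is at most $2\Phi$.
- Suppose $\lambda_K>\alpha$. Then $K=K_0$, and the maximality of $K_0$ gives $\beta\gamma^{K/2}\lesssim v_K$. The minimum is $O(v_K\sqrt{\lambda_K})=O(\Phi)$.

Finally, suppose that $e=\hat V-V^\pi$ satisfies $\|e\|\le\beta$. Cauchy–Schwarz gives $(Pe)^2(s)\le B\,\mathbb E_{\pi_0}[e(s_1)^2\mid s_0=s]$. Identity (1) for $\pi_0$ then yields
$$\|\varepsilon_V\|=\|e-\gamma Pe\|\le(1+\sqrt{\gamma B})\beta.$$
This changes only constants in the argument above. ∎

## B Proof of the Lower Bound

Throughout, $c>0$ is sufficiently small in terms of $\gamma,B,L,C$. Implicit constants do not depend on $c$ until it is fixed. For a distribution $\nu$, we write $\nu(g)$ for the mean of $g$.

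### B.1 Layered MDPs

There are two actions. The target policy always plays action 1. The behavior policy plays it with probability $\theta=1/B$, so the first condition defining $\Theta$ holds.

Fix $k\ge0$ and put $x=\gamma^k$. Choose a finite set $Z$ of types, an additional type $o$, and distributions $\nu,\nu_0,\dots,\nu_k$ on $Z\cup\{o\}$. Choose also a sign $\sigma$ and a function $g$ on the types with $|g|\le1$ and $g(o)=0$.

The states are a start state, the pairs $(t,z)$ with $0\le t\le k$, and two absorbing states $\oplus,\ominus$. The reward is 1 at $\oplus$ and 0 elsewhere. The transitions are as follows.

- From the start state, move to $(0,z)$. The type $z$ is drawn from $\nu$ under action 1 and from $\nu_0$ under action 0.
- From $(t-1,z)$, action 1 leads to $(t,z)$. Action 0 leads to $(t,z')$ with a fresh $z'\sim\nu_t$.
- From $(k,z)$, either action leads to $\oplus$ with probability $(2+\sigma g(z))/4$, and otherwise to $\ominus$.

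The type in layer $t$ has law $\nu$ under $\pi$. Under $\pi_0$, its law is
$$p_t=\theta^{t+1}\nu+(1-\theta)\sum_{i\le t}\theta^{t-i}\nu_i. \tag{12}$$
Consequently,
$$d_0(t,z)\asymp\gamma^tp_t(z),\qquad w(t,z)=\frac{\nu(z)}{p_t(z)},\qquad R^\pi=\frac{\gamma^2x\,(2+\sigma\nu(g))}4. \tag{13}$$
At both absorbing states, $|w-1|\le|\nu(g)-p_k(g)|$.

We always take $\hat V$ to be the value function of the model with $g\equiv0$. Then $\varepsilon_V(k,z)=-\gamma\sigma g(z)/(4-4\gamma)$, and $\varepsilon_V$ vanishes elsewhere. Direct calculation gives
$$\|\varepsilon_V\|^2\lesssim x\,p_k(g^2),\qquad\|\hat V-V^\pi\|^2\lesssim x^2\nu(g)^2+x\sum_{t\le k}\gamma^{k-t}p_t(g^2). \tag{14}$$

The *visible trajectory* is obtained by replacing each $(t,z)$ with $(t,\mathbf 1\{z\in Z\})$.

**Lemma 7.** *Consider two layered instances with the same $k$, $Z$ and $\hat w$, where $\hat w$ depends only on the visible state. Suppose their values differ by $\vartheta$, and their laws of $n$ visible trajectories are within total variation $1/2$. Then every estimator has root mean squared error at least $\vartheta/6$ on some finite instance with the same bounds and error norms as one of the two.*

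*Proof.* In each layer, replace the states with types in $Z$ by $N|Z|$ labels, where $N\ge n$. Partition the labels into cells of size $N$, one for each type. A transition to a type now selects a uniform label in its cell. This preserves the value, the range of $w$ and all error norms. The inputs $\pi,\pi_0,\hat w,\hat V$ do not depend on the partitions.

Draw the partitions uniformly and independently across layers, and condition on the trajectories of types and actions. Each trajectory visits each layer once, so some label repeats with probability at most $(k+1)n^2/N$. Given no repetition, permutation symmetry makes the labels in each layer a uniform tuple of distinct labels.

Under either instance, the mixture law of the data is therefore within $(k+1)n^2/N$ of the law obtained by attaching uniform distinct labels to the visible trajectories. For large $N$, the two mixtures are within total variation $3/4$. Their probabilities of an error of at least $\vartheta/2$ then sum to at least $1/4$. Some fixed instance has such an error with probability at least $1/8$, which proves the claim. ∎

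### B.2 Two Hard Constructions

**Lemma 8.** *Let $\alpha\le\lambda\le1$ and*
$$0<G\le\min\{\alpha\beta,\ \alpha x,\ \beta\sqrt{x\lambda},\ v_k\sqrt\lambda\}. \tag{15}$$
*If either (I) $G\le\alpha\beta\sqrt{x/\lambda}$ or (II) $G\le\alpha^2x/\lambda$, then $\mathcal M_n(\alpha,\beta)\gtrsim G$.*

*Proof.* In both cases we will arrange that
$$\nu(Z)=c^2\lambda,\qquad\nu(g)=c^2G/x,\qquad\nu_t(Z)\le2c,\qquad\nu_t(g)=0, \tag{16}$$
with all remaining mass on $o$. We compare $\sigma=1$ with $\sigma=-1$. By (13), their values differ by $\gamma^2c^2G/2$.

**Indistinguishability.** Put $\eta=G/(x\lambda)\le1$. The law of the visible history through layer $k$ does not depend on $\sigma$. Suppose that layer $i$ was the last one entered by action 0. Given the visible history, the final type then has law $\nu_i$ conditioned on $Z$ or on $\{o\}$. In either case $g$ has mean zero, so the absorbing state is uniform.

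The sign matters only if the first $k+1$ actions equal 1 and the type lies in $Z$. This event has probability $c^2\lambda\theta^{k+1}$, and on it $\oplus$ has probability $(2+\sigma\eta)/4$. The Kullback–Leibler divergence between these two Bernoulli laws is at most $4\eta^2/3$. The divergence between the visible samples is thus at most
$$\tfrac43c^2n\lambda\theta^k\eta^2=\tfrac43c^2\frac{G^2}{v_k^2\lambda}\le\tfrac43c^2 .$$
By Pinsker's inequality and Lemma 7, it remains to choose the distributions and $\hat w$ so that both instances lie in $\Theta(\alpha,\beta)$.

**Common choices.** Set $\hat w=w$ at the start state and at the states $(t,o)$. These values do not depend on $\sigma$ and are at most $1/(1-2c)\le C$. At the absorbing states, set $\hat w=1$. There $|\varepsilon_w|\le c^2G/x\le c^2\alpha$ and $w\le C$.

Let $\zeta=\sqrt B$. For $0<q\le1$, define
$$h_t(q)=\min\{1,q\zeta^{k-t}\}.$$
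Then $h_t(q)\ge h_k(q)=q$, and $h_i(q)\le\zeta^{t-i}h_t(q)$ for $i\le t$. Since $\theta\zeta<1<\gamma\zeta$, geometric summation gives
$$\sum_{i\le t}\theta^{t-i}h_i(q)\lesssim h_t(q),\qquad\sum_{t\le k}\frac{\gamma^t}{h_t(q)}\lesssim1+\frac xq. \tag{17}$$
In each case we will show that $w,\hat w\le1$ on the types in $Z$ and that, for a suitable $q$,
$$\|\varepsilon_w\|^2\lesssim c^3\alpha^2,\qquad p_t(g^2)\lesssim\frac{c\beta^2h_t(q)}{xq}. \tag{18}$$
By (14), the second bound at $t=k$ gives $\|\varepsilon_V\|^2\lesssim c\beta^2$. Taking $c$ small then finishes the proof.

**Case I: a hidden imbalance preserved by the target policy.** Let $q=\max\{\lambda,x\}$, $h_t=h_t(q)$ and $Z=\{+,-\}$. Set
$$\nu(\pm)=\frac{c^2(\lambda\pm\alpha)}2,\qquad\nu_t(\pm)=\frac{ch_t}2,\qquad g(\pm)=\pm\frac G{\alpha x},\qquad\hat w(t,\pm)=\frac{\nu(Z)}{p_t(Z)}.$$
Then $|g|\le1$ and (16) holds. By (12) and (17), $p_t(\pm)\asymp ch_t$. Hence $w$ and $\hat w$ are $O(c)$ on these states, and in particular at most 1.

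Since $p_t(\pm)=p_t(Z)/2\pm\theta^{t+1}c^2\alpha/2$, we have
$$p_t(\pm)\,\varepsilon_w(t,\pm)=\pm\frac{c^2\alpha}2\big(1-\theta^{t+1}\hat w(t,\pm)\big).$$
These states contribute $O(c^3\alpha^2\sum_t\gamma^t/h_t)$ to $\|\varepsilon_w\|^2$. This is $O(c^3\alpha^2)$ by (17), because $q\ge x$.

Conditions (15) and (I) give $G^2\le\alpha^2\beta^2x/q$. Therefore $p_t(g^2)\lesssim ch_tG^2/(\alpha x)^2\le c\beta^2h_t/(xq)$, which proves (18).

**Case II: cancellation by states the target policy never visits.** We may assume that (I) fails. Then $\beta<\alpha$, since otherwise (15) and (II) would give $G^2\le\alpha\beta\cdot\alpha^2x/\lambda\le\alpha^2\beta^2x/\lambda$. In particular, $G\le\alpha^2$.

Put
$$\delta=\min\{1,\beta^2/G\},\qquad q=\lambda\delta,\qquad h_t=h_t(\lambda),\qquad y_t=h_t(q).$$
Condition (15) gives $\eta\le\delta$, so $\eta h_t\le\delta h_t\le y_t\le h_t$. Take $Z=\{*,0,1,\dots,k\}$ and set
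$$\nu(*)=c^2\lambda,\qquad\nu_t(*)=ch_t,\qquad\nu_t(t)=\frac{c\eta h_t^2}{y_t},\qquad g(*)=\eta,\qquad g(i)=-\frac{y_i}{h_i}.$$
All other masses on $Z$ are zero. Then $|g|\le1$, $\nu_t(t)\le c$, and (16) holds.

For every $z\in Z$, set $\hat w(t,z)=w(t,*)$. By (12), this is $O(c\lambda/h_t)$ and hence at most 1. Within $Z$, errors occur only at the types $i\in\{0,\dots,k\}$, where $w=0$. Type $i$ is present only in layers $t\ge i$, with $p_t(i)\le\theta^{t-i}\nu_i(i)$. The contribution to $\|\varepsilon_w\|^2$ is therefore at most a constant times
$$\sum_{i\le t\le k}\gamma^t\theta^{t-i}\,\frac{c\eta h_i^2}{y_i}\,\frac{c^2\lambda^2}{h_t^2}\ \lesssim\ c^3\eta\lambda^2\sum_{i\le k}\frac{\gamma^i}{y_i}\ \lesssim\ c^3\Big(\frac{G\lambda}x+\frac G\delta\Big).$$
The first step uses $\theta^{t-i}h_i^2/h_t^2\le(\theta\zeta^2)^{t-i}\le1$, and the second uses (17). Now $G\lambda/x\le\alpha^2$ by (II), and $G/\delta=\max\{G,G^2/\beta^2\}\le\alpha^2$. This proves the first bound in (18).

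For the second, note that
$$\nu_i(g^2)=c\eta^2h_i+c\eta y_i\le2c\eta y_i,\qquad\nu(g^2)=c^2\lambda\eta^2\le c\eta q .$$
By (12) and (17), $p_t(g^2)\lesssim c\eta y_t$. Since $\eta xq=G\delta\le\beta^2$, (18) follows. ∎

### B.3 Lower Bound in Theorem 3

For the term $n^{-1/2}$, use only the absorbing states, with $\mu_0(\oplus)=1/2\pm c/\sqrt n$. The same inputs $\hat w=1$ and $\hat V=V^\pi$ are exact for both signs. The samples have divergence $O(c^2)$, and the values differ by $2c/\sqrt n$. The testing argument at the end of Lemma 7 applies.

If $\Phi>0$, let $k$ attain the maximum in (5), and put
$$G=\min\{\alpha\beta,\Phi\},\qquad\lambda=\max\{\alpha,\ G^2/v_k^2\}\le1 .$$
The constraint in (5) is equivalent to $v_k\le\beta\sqrt x$, so (15) holds.

If $\lambda=\alpha$, then $G\le\alpha x$ is condition (II). Otherwise $\lambda=G^2/v_k^2$. The inequality $G\le m_k$ then says that $G^4\le\alpha^2\beta^2xv_k^2$ or $G^3\le\alpha^2xv_k^2$. These are conditions (I) and (II), respectively. Lemma 8 gives $\mathcal M_n\gtrsim G$.

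For the class defined by $\|\hat V-V^\pi\|\le\beta$, repeat Lemma 8 with $\zeta=1/\gamma$. We still have $\theta\zeta<1$ and $\theta\zeta^2\le1$. The second bound in (17) gains at most a factor $k+1$, and now $\gamma^{k-t}h_t(q)\le q$. The calculations for (18), together with (14) and $G\le\beta$, give
$$\|\varepsilon_w\|^2\lesssim(k+1)c^3\alpha^2,\qquad\|\hat V-V^\pi\|^2\lesssim(k+1)c\beta^2 .$$
Take $c$ to be a small multiple of $1/(k+1)$. The values then differ by order $G/(k+1)^2$, and $k+1\lesssim\log(2n)$. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Corollary 4

Write $x=\gamma^j$. As functions of $x$,
$$b=\alpha x,\qquad v=n^{-1/2}x^{1-\frac1{2\kappa}},\qquad m':=(\beta^2u)^{1/4}=(\alpha\beta\sqrt x\,v)^{1/2}=(\alpha\beta)^{1/2}n^{-1/4}x^{\frac{3\kappa-1}{4\kappa}}.$$
The constraint in (5) becomes $x\ge x_0:=(n\beta^2)^{-\kappa/(1-\kappa)}$.

(i) We have $\min\{b,v\}\le b^{1-2\kappa}v^{2\kappa}=E_1$. Also $v\le v(x_0)=E_2$ for $x\ge x_0$.

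(ii) Sufficiency is immediate. Suppose $\sqrt n\,\alpha\beta\to\infty$ along a subsequence. Each fixed $j$ is eventually admissible in (5). Both $\sqrt n\,b_j$ and $\sqrt n\,m_j$ diverge, while $\sqrt n\,v_j=D^{j/2}$. Since $j$ is arbitrary, $\sqrt n\,\Phi\to\infty$, and hence $\sqrt n\,\mathcal M_n\to\infty$.

(iii) Allowing every real $x\in[x_0,1]$ changes $\Phi$ by at most a constant factor. If $u^{1/3}>m'$, then $m'>\beta^2\ge\alpha\beta$. We may therefore replace $m$ by $m'$ when computing $\min\{\alpha\beta,\Phi\}$.

At $x=1$, the value $v=n^{-1/2}$ is at most both $b$ and $m'$. In particular, $\Phi\ge n^{-1/2}$. As $x$ decreases, $v$ increases and $b$ decreases. The crossings $v=b$, $v=m'$ and $m'=b$ have heights $E_1$, $E_3$ and $E_4$, respectively.

If $\gamma^3B\le1$, then $\kappa\ge1/3$, and $m'$ does not increase as $x$ decreases. The maximum occurs at the first crossing involving $v$, so it equals $\min\{E_1,E_3\}$. At the crossing $v=m'$, we have $v=\alpha\beta\sqrt x$. Thus this crossing lies in $[x_0,1]$, and $E_3\le\alpha\beta$.

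If $\gamma^3B>1$, both $v$ and $m'$ increase as $x$ decreases. The maximum over $[x_0,1]$ is then
$$\min\{E_1,E_4,v(x_0),m'(x_0)\}=\min\{E_1,E_4,\sqrt\alpha\,E_2\}.$$
With $p=(1-\kappa)/\kappa>2$, we can write
$$E_4=\alpha\beta\,(n\alpha^2\beta^p)^{-\frac\kappa{1+\kappa}},\qquad\sqrt\alpha\,E_2=\alpha\beta\,(n\beta^2\alpha^p)^{-\frac\kappa{2-2\kappa}}.$$
If $n\beta^2\alpha^p\le1$, then $\sqrt\alpha E_2\ge\alpha\beta$. Otherwise, $\alpha\le\beta$ and $1+\kappa\le2-2\kappa$ give $\sqrt\alpha E_2\ge E_4$. So this term can be omitted after taking the minimum with $\alpha\beta$. ∎

### C.2 Proof of Proposition 5

Use the layered MDP with the same $k$, with $Z=\{*\}$, $\sigma=1$ and $g(*)=\min\{1,\beta/x\}$. Set $\nu_0(*)=c$, and let $\nu,\nu_1,\dots,\nu_k$ be point masses at $o$. Put $\hat w=w$, except that $\hat w(0,*)=\alpha$, where the true ratio is zero.

Then $w\le1/(1-c)$ and $\|\varepsilon_w\|\le\alpha$. By (14), $\|\varepsilon_V\|^2\lesssim c\beta^2(\gamma B)^{-k}$. The instance therefore lies in $\Theta(\alpha,\beta)$. By Theorem 1, the absolute bias is
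$$d_0(0,*)\,\alpha\gamma^k|\varepsilon_V(k,*)|\asymp c\alpha\min\{\beta,\gamma^k\}.$$

For the variance, let $\mathcal F$ be the history through $a_{k+1}$. The terms of (2) with $t\ge k+2$ have mean zero given $(\mathcal F,s_{k+2})$. Hence $\mathbb E[Y\mid\mathcal F,s_{k+2}]$ equals an $\mathcal F$-measurable term plus
$$\gamma^{k+2}W_{k+1}\rho_{k+1}\mathbf 1\{s_{k+2}=\oplus\}.$$
Given $\mathcal F$, the indicator has variance at least $3/16$. With probability $\theta^{k+2}$, the actions $a_0,\dots,a_{k+1}$ all equal 1, and then $W_{k+1}\rho_{k+1}\ge B^{k+1}$. The law of total variance gives $\operatorname{Var}Y\gtrsim D^k$, which yields the term $v_k$.

Finally, $v_k+b_k\ge v_k^{2\kappa}b_k^{1-2\kappa}=E_1$. ∎

### C.3 Proof of Proposition 6

The first statement follows from Corollary 4(i). On $\Theta_1$, we have $E_1=n^{-\kappa-\kappa(1-2\kappa)/4}$. On $\Theta_2$, we have $E_2=n^{-\kappa-(1-2\kappa)/(4-4\kappa)}$.

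For the second, let $k=\lceil\log_B(2n)\rceil$, so that $x\asymp n^{-\kappa}$. Take three types in $Z$ with $g=(1,-1,0)$, no mass on $o$, $\sigma=1$ and $\hat w\equiv1$. Define two instances:

| | $\nu$ | $\nu_t$ for $t\le k/2$ | $\nu_t$ for $t>k/2$ |
|---|---|---|---|
| First | $(\frac{1+c}2,\frac{1-c}2,0)$ | $(\frac{1+c}2,\frac{1-c}2,0)$ | $(\frac12,\frac12,0)$ |
| Second | $(0,0,1)$ | $(c,0,1-c)$ | $(0,0,1)$ |

In the first instance, $w=1$ on reachable states through layer $\lfloor k/2\rfloor$, and $|w-1|\lesssim c$ on later reachable states. Hence $\|\varepsilon_w\|^2\lesssim c^2n^{-\kappa/2}$. Also $\|\varepsilon_V\|^2\lesssim x$, so the instance lies in $\Theta_1$ for large $n$.

In the second instance, $0\le w\le1/(1-c)$, so $\|\varepsilon_w\|\le1$. Since $p_k(g^2)\le c\theta^{k/2}$, (14) gives $\|\varepsilon_V\|^2\lesssim cn^{-\kappa-1/2}$. This instance lies in $\Theta_2$.

Both instances have $\nu_t(g)=c\,\mathbf 1\{t\le k/2\}$. Their visible trajectories therefore have the same conditional law unless the first $k+1$ actions all equal 1. The total variation between the visible samples is at most $n\theta^{k+1}\le1/2$. By (13), the values differ by $c\gamma^2x/4$. Lemma 7 completes the proof. ∎
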